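\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{\bf Theorem}
\newtheorem{prop}[thm]{\bf Proposition}
\newtheorem{definition}{\bf Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\var}{\operatorname{var}}

\title{\LARGE \bf A Short Proof of the Distortion Limit in Analog-to-Digital
Compression of Stationary Gaussian Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An analog-to-digital converter is limited both in the number of samples it takes and in the number of bits it outputs. Kipnis, Eldar and Goldsmith determined the least mean squared error under these two limits when the samples are non-adaptive linear measurements of a real stationary Gaussian signal in independent stationary Gaussian noise, both with integrable spectral densities. We give a short, self-contained proof of their theorem under the same assumptions. The converse is a single application of Bessel's inequality, and it holds at every finite time horizon. For achievability, we sample short-time Fourier coefficients of the Wiener estimate and encode each branch with a random spherical code. The two halves meet in a variational form of the water-filling formula. We need no distortion formula for general filter banks, no reduction to periodic samplers, no eigenvalue distribution theorem, and no source coding theorem for cyclostationary processes.
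\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

Sampling theory counts the real numbers needed to describe a signal, and rate-distortion theory counts the bits. The first count is governed by the measure of the spectral support \cite{Landau}. For a stationary Gaussian signal, the second is given by water-filling over the power spectral density (PSD) \cite{Kolmogorov,DT}. A converter that takes $f_s$ samples and outputs $R$ bits per unit time is subject to both budgets at once.

Kipnis, Eldar and Goldsmith \cite{KEG} named this joint problem \emph{analog-to-digital compression} (ADX). In their setting the signal and an independent additive noise are real, stationary and Gaussian with integrable PSDs, and the samples are linear and non-adaptive. They showed that the least mean squared error (MSE) is a function $D^\star(f_s,R)$, obtained by water-filling over the strongest part, of measure $f_s$, of the spectrum of the Wiener estimate. No bounded linear sampler does better, and multi-branch linear time-invariant (MB-LTI) samplers come arbitrarily close. Our purpose is to prove both statements, in that generality, from textbook facts.

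The reason for the lower bound can be stated in a few lines. On an interval of length $T$, the estimate of the signal from $N$ linear samples lies in a space of dimension at most $N$, whatever the sampler. Let $u_j$ be its principal directions. The variance along $u_j$ is at most the average of the spectrum with weight $|\hat u_j(f)|^2$, and Bessel's inequality gives
\[
\frac1T\sum_j|\hat u_j(f)|^2\le 1 .
\]
The left side has integral at most $N/T$. Every sampler therefore acts, at best, as a fractional selection of frequencies of total measure $N/T$, and no such selection beats the strongest frequencies. To approach the bound we take the $u_j$ to be windowed sinusoids, whose weights are concentrated in frequency.

The closest earlier work is \cite{KEG} itself; see also the expository accounts \cite{Magazine,Chapter}. Its proof builds on \cite{KGEW}, where the distortion of a general MB-LTI sampler is computed by polyphase analysis and then optimized over the filters. The converse is transferred from filter banks to periodic samplers, and from those to arbitrary samplers by periodic extension. This is also the route taken for sampled channel capacity in \cite{CGE}. Achievability uses the same distortion formula, a source coding theorem for asymptotically mean stationary processes, and an approximation of the optimal frequency set by intervals. We are not aware of an earlier proof for arbitrary linear samplers that takes a different route.

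The individual devices we use are old. Estimating before compressing goes back to \cite{DT,WZ}, and the principal components of an estimate from samples are used for the Wiener process in \cite{Wiener}. Our converse borrows its mechanism from Berezin's trace inequality \cite{Berezin} and from the eigenvalue bound of Li and Yau \cite{LiYau}, which combines Bessel's inequality with the bathtub principle. Our achievability scheme is transform coding \cite{HS} with a Fourier basis in place of the Karhunen--Lo\`eve basis, as in \cite{Pearl}. Spherical codes, and their insensitivity to the source law, are known from \cite{Wyner,Sakrison,Lapidoth}. What we contribute is a way of combining these ideas that removes the need to analyze general filter banks.

Section~\ref{sec:finite} collects two facts on coding Gaussian vectors. Section~\ref{sec:problem} recalls the ADX problem. Section~\ref{sec:limit} gives the variational form of $D^\star$ and states the theorems, and Section~\ref{sec:conclusion} concludes. Proofs not given in the text are in the Appendix.

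\section{Lossy Compression of Gaussian Vectors}
\label{sec:finite}

Logarithms are to base $2$. We write
\[
\gamma(r)\triangleq 1-2^{-2r},\qquad r\ge0,
\]
which is concave and takes values in $[0,1)$. The two classical facts below say that $r$ bits per coordinate recover a fraction $\gamma(r)$ of the variance. The first is the converse for independent Gaussian variables \cite[Ch.~10]{CT}.

\begin{prop}\label{prop:bits}
Let $\xi_1,\ldots,\xi_m$ be independent, with $\xi_j\sim\mathcal N(0,v_j)$ and $v_j>0$. Let $M$ be a random index taking at most $2^B$ values. Then there are $r_j\ge0$ with $\sum_j r_j\le B$ such that
\[
\E\big(\E[\xi_j|M]\big)^2=v_j\gamma(r_j),\qquad j=1,\ldots,m.
\]
\end{prop}
\begin{IEEEproof}
Define $r_j$ by $\E(\xi_j-\E[\xi_j|M])^2=v_j2^{-2r_j}$. The Gaussian law maximizes differential entropy for a given second moment, so $h(\xi_j)-h(\xi_j|M)\ge r_j$. By independence,
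\[
B\ge I(\xi;M)\ge\sum_j\big(h(\xi_j)-h(\xi_j|M)\big)\ge\sum_j r_j .
\]
\end{IEEEproof}

The second fact is an achievability statement in which the coordinates may be dependent. Here $x\cdot y$ and $|x|$ are the Euclidean inner product and norm.

\begin{prop}\label{prop:code}
Let $\{V_n\}$ be a zero-mean stationary Gaussian sequence with variance $v>0$ and $\E[V_0V_n]\to0$, and let $V=(V_1,\ldots,V_m)$. For every $\delta>0$ there is $m_0$ such that, for all $m\ge m_0$ and all $r\ge0$, some map $Q:\R^m\to\R^m$ with at most $2^{\lfloor mr\rfloor}$ values satisfies
\begin{equation}\label{eq:code}
\E\big[2V\cdot Q(V)-|Q(V)|^2\big]\ge mv\,\big(\gamma(r)-2\delta\big).
\end{equation}
\end{prop}

The left side of \eqref{eq:code} equals $\E|V|^2-\E|V-Q(V)|^2$, the reduction in squared error due to the code. A proof by elementary geometry is included in the Appendix.

\section{Problem Formulation and Preliminaries}
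\label{sec:problem}

\subsection{ADX Setting}
The setting is that of \cite{KEG}. The signal $X(\cdot)$ and the noise $\epsilon(\cdot)$ are independent, real, zero-mean, stationary Gaussian processes with PSDs $S_X,S_\epsilon\in\mathrm L_1(\R)$. The noise may be zero. Put $\sigma_X^2=\int S_X$ and $X_\epsilon=X+\epsilon$. Integrals without limits are over $\R$, and $\mu$ is Lebesgue measure.

For a time horizon $T$, let $I_T=[-T/2,T/2]$. A sampler $S$ applied to $X_\epsilon$ produces a vector $Y_T\in\R^{N_T}$. An encoder maps $Y_T$ to an index $M$ with at most $2^{\lfloor TR\rfloor}$ values, and a decoder maps $M$ to a waveform $\widehat X$ on $I_T$. Define
\begin{align*}
D_T(S,R)&\triangleq\inf\frac1T\int_{I_T}\E\big(X(t)-\widehat X(t)\big)^2dt,\\
D(S,R)&\triangleq\liminf_{T\to\infty}D_T(S,R),
\end{align*}
with the infimum taken over encoders and decoders. If $R=0$ or $\sigma_X^2=0$, the distortion is $\sigma_X^2$ for every sampler and there is nothing to prove. We assume from now on that $R>0$ and $\sigma_X^2>0$.

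\subsection{Linear Samplers}
We call $S$ a \emph{linear sampler} if every entry of every $Y_T$ belongs to the real closed linear span of $\{X_\epsilon(t),\,t\in\R\}$ in mean square. This includes the bounded linear samplers $(K_H,\Lambda)$ of \cite{KEG}, whose samples are
\[
\int K_H(t_n,t)X_\epsilon(t)\,dt,\qquad t_n\in\Lambda\cap I_T .
\]
For these, $\limsup_{T\to\infty}N_T/T$ is the upper symmetric density $d^+(\Lambda)$.

An \emph{MB-LTI sampler} of rate $f_s$ passes $X_\epsilon$ through $L$ filters $H_1,\ldots,H_L$ and samples each output with spacing $\tau=L/f_s$. The vector $Y_T$ consists of the $L$ outputs at the times $n\tau$ with $|n|<\lfloor T/\tau\rfloor/2$.

\subsection{The Wiener Estimate}
The estimate $Z(t)\triangleq\E[X(t)|X_\epsilon(\cdot)]$ is the output of the filter $W=S_X/(S_X+S_\epsilon)$, where $0/0=0$. It is stationary and Gaussian, with the even PSD
\[
S_{X|X_\epsilon}=\frac{S_X^2}{S_X+S_\epsilon}\le S_X .
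\]
All these processes are mean-square continuous, and we work with measurable versions. For a real $u\in\mathrm L_2$ of bounded support, write $\langle Z,u\rangle=\int Z(t)u(t)\,dt$ and $\hat u(f)=\int u(t)e^{-2\pi ift}dt$. Then $\langle Z,u\rangle=\E[\langle X,u\rangle|X_\epsilon(\cdot)]$, and
\begin{equation}\label{eq:cov}
\E\big[\langle Z,u\rangle\langle Z,u(\cdot-t)\rangle\big]
=\int S_{X|X_\epsilon}(f)\,|\hat u(f)|^2e^{2\pi ift}df .
\end{equation}

\section{The Distortion Limit}
\label{sec:limit}

\subsection{A Variational Expression}
We define the water-filling expression for a general spectrum, since we will also apply it to a step function.

\begin{definition}\label{def:G}
Let $s\ge0$ be integrable with $\int s>0$, and let $f_s>0$. Let $F$ maximize $\int_F s$ subject to $\mu(F)\le f_s$, and let $\theta>0$ solve $R=\frac12\int_F\log^+(s/\theta)\,df$. Set
\[
G(s;f_s,R)\triangleq\int_F[s(f)-\theta]^+df .
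\]
The distortion limit of \cite{KEG} is
\[
D^\star(f_s,R)\triangleq\sigma_X^2-G(S_{X|X_\epsilon};f_s,R).
\]
\end{definition}

By the bathtub principle, the maximizers are the sets for which
\begin{equation}\label{eq:top}
\mu(F)=f_s,\qquad s\ge a\ \text{on } F,\qquad s\le a\ \text{off } F
\end{equation}
for some $a\ge0$, up to null sets and frequencies where $s=0$. One may take $a=\inf\{x\ge0:\mu(s>x)\le f_s\}$. We always choose $F$ as in \eqref{eq:top}. The level $\theta$ exists because the rate integral moves continuously from $\infty$ to $0$ as $\theta$ increases.

An \emph{allocation} for $(f_s,R)$ is a pair of measurable functions $w:\R\to[0,1]$ and $r:\R\to[0,\infty)$ with
\[
\int w\,df\le f_s,\qquad \int w\,r\,df\le R .
\]
One may think of $w(f)$ as the fraction of the degrees of freedom near $f$ that are sampled, and of $r(f)$ as the number of bits given to each.

\begin{prop}[water-filling]\label{prop:water}
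In the setting of Definition~\ref{def:G},
\begin{equation}\label{eq:var}
G(s;f_s,R)=\max_{(w,r)}\int s\,w\,\gamma(r)\,df ,
\end{equation}
where the maximum is over allocations for $(f_s,R)$. It is attained by $w=\mathbf 1_F$ and $r=\frac12\log^+(s/\theta)$.
\end{prop}
\begin{IEEEproof}
Let $\lambda=2\theta\ln2$ and $\psi(x)=\max_{r\ge0}\{x\gamma(r)-\lambda r\}$ for $x\ge0$. The function $\psi$ is nonnegative and nondecreasing. The maximum occurs at $r=\frac12\log^+(x/\theta)$, where $x\gamma(r)=[x-\theta]^+$. For any allocation,
\begin{equation}\label{eq:dual}
\int s\,w\,\gamma(r)\le\lambda R+\int w\,\psi(s)\le\lambda R+\int_F\psi(s).
\end{equation}
The second inequality holds because, by \eqref{eq:top},
\[
\int(\mathbf 1_F-w)\,\psi(s)\ge\psi(a)\int(\mathbf 1_F-w)\ge0 .
\]
The stated allocation makes both inequalities in \eqref{eq:dual} equalities, and its value is $\int_F[s-\theta]^+$.
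\end{IEEEproof}

The constraints in \eqref{eq:var} do not involve $s$, and $0\le w\gamma(r)\le1$. Hence, for any two such spectra,
\begin{equation}\label{eq:lip}
|G(s;f_s,R)-G(s';f_s,R)|\le\|s-s'\|_1 .
\end{equation}
Replacing $w$ by $w/c$ also shows that
\begin{equation}\label{eq:scale}
G(s;cf_s,R)\le c\,G(s;f_s,R),\qquad c\ge1 .
\end{equation}

\subsection{Achievability and Converse}
The following theorems hold in the setting of Section~\ref{sec:problem}, for every $f_s>0$. They contain Theorems~1 and~2 and Corollary~3 of \cite{KEG}.

\begin{thm}[achievability]\label{thm:ach}
For every $\eta>0$ there are an MB-LTI sampler $S$ of rate $f_s$, with real impulse responses, and a horizon $T_0$ such that
\[
D_T(S,R)\le D^\star(f_s,R)+\eta
\]
for all $T\ge T_0$ and all $R$.
\end{thm}

\begin{thm}[converse]\label{thm:conv}
Let $S$ be a linear sampler, and let $R$ be any bitrate.
\begin{itemize}
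\item[(i)] If $N_T\le Tf_s$ at a given horizon $T$, then $D_T(S,R)\ge D^\star(f_s,R)$.
\item[(ii)] If $\limsup_{T\to\infty}N_T/T\le f_s$, then $D(S,R)\ge D^\star(f_s,R)$.
\end{itemize}
\end{thm}

The proofs are in the Appendix. For Theorem~\ref{thm:ach}, we arrange the variances of the short-time Fourier coefficients of $Z$ into a step function. Coding the $L$ strongest coefficients realizes water-filling over this step function, which tends to $S_{X|X_\epsilon}$ in $\mathrm L_1$. Then \eqref{eq:lip} finishes the argument. For Theorem~\ref{thm:conv}, Proposition~\ref{prop:bits} and Bessel's inequality turn any sampler and code into an allocation, to which \eqref{eq:var} applies.

\subsection{The Critical Sampling Rate}
Without a sampling constraint, the distortion limit is the indirect distortion-rate function \cite{DT},
\begin{equation}\label{eq:DT}
\begin{split}
D_{X|X_\epsilon}(R)&=\sigma_X^2-\int[S_{X|X_\epsilon}-\theta]^+df,\\
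R&=\frac12\int\log^+(S_{X|X_\epsilon}/\theta)\,df .
\end{split}
\end{equation}
With this $\theta$, let $F_\theta=\{f:S_{X|X_\epsilon}(f)>\theta\}$ and $f_R=\mu(F_\theta)$. The sufficiency part of the next statement is Proposition~4 of \cite{KEG}.

\begin{prop}[critical rate]\label{prop:crit}
For $f_s,R>0$, we have $D^\star(f_s,R)=D_{X|X_\epsilon}(R)$ if and only if $f_s\ge f_R$.
\end{prop}
\begin{IEEEproof}
Write $s=S_{X|X_\epsilon}$. If $f_s\ge f_R$, we may choose $F\supset F_\theta$, and the integrals in Definition~\ref{def:G} coincide with those in \eqref{eq:DT}. If $f_s<f_R$, apply \eqref{eq:dual}, which is valid for every $\lambda>0$, with the $\theta$ of \eqref{eq:DT}. Since $\psi(s)>0$ on $F_\theta\setminus F$, a set of positive measure,
\[
G(s;f_s,R)<\lambda R+\int\psi(s)=\int[s-\theta]^+ .
\]
\end{IEEEproof}

\subsection{Discussion}
The argument gives slightly more than is stated in \cite{KEG}. The horizon $T_0$ in Theorem~\ref{thm:ach} does not depend on $R$. Theorem~\ref{thm:conv}(i) constrains the number of samples at a single horizon, so the sampler may be redesigned for each $T$.

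Inequality \eqref{eq:lip} and the maximum in \eqref{eq:var} take over the role of a comparison proposition in the appendix of \cite{KEG}, which orders two water-filling expressions by the integrals of their spectra. The integrals alone do not determine this order. For example, $\mathbf 1_{[0,1]}$ and $2\cdot\mathbf 1_{[0,1/2]}$ have equal integrals, but for $f_s\ge1$ their values of $G$ are $1-2^{-2R}$ and $1-2^{-4R}$.

\section{Conclusions}
\label{sec:conclusion}
We have reproved the characterization of the least MSE in ADX, for stationary Gaussian signal and noise with integrable PSDs and for non-adaptive linear samplers. The converse uses only two properties of the samples: they are linear in the observation, and there are at most $Tf_s$ of them. Achievability needs only the variances of one explicit family of samples, together with the decay of their correlations. Adaptive and nonlinear samplers lie outside this argument, because the estimate they produce need not be Gaussian or lie in a fixed space of dimension $N_T$.

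\appendix[Proofs]

In this appendix $s=S_{X|X_\epsilon}$, and $\|\cdot\|$ without a subscript is the norm of $\mathrm L_2(I_T)$.

\subsection{Proof of Proposition~\ref{prop:code}}
By scaling, assume $v=1$. If $\gamma(r)\le2\delta$, take $Q=0$. Otherwise let $\rho=\sqrt{\gamma(r)-\delta}$, so that $\sqrt\delta<\rho<1$. Draw $J=2^{\lfloor mr\rfloor}$ independent uniform points $C_1,\ldots,C_J$ on the unit sphere of $\R^m$, where $m\ge2$. All limits below are as $m\to\infty$ and are uniform in $r$.

For a unit vector $x$, the probability $p$ that $x\cdot C_1\ge\rho$ is the fraction of the unit ball occupied by the sector $\{y:|y|\le1,\ x\cdot y\ge\rho|y|\}$. The sector contains a cone of height $\rho$ and base radius $\sqrt{1-\rho^2}$. The ball lies in a cylinder of height $2$ and radius $1$. Comparing volumes gives
\[
p\ge\frac{\rho}{2m}(1-\rho^2)^{(m-1)/2}\ge\frac{\rho}{2m}(1-\rho^2)^{m/2}.
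\]
Since $1-\rho^2\ge2^{-2r}(1+\delta)$ and $J\ge2^{mr}/2$,
\[
Jp\ge\frac{\sqrt\delta}{4m}(1+\delta)^{m/2}\to\infty .
\]
Thus $q\triangleq(1-p)^J\to0$, and $\E\max_i x\cdot C_i\ge\rho-2q$ for every unit $x$. Averaging over $V$, independent of the $C_i$, we find fixed unit vectors $c_1,\ldots,c_J$ with
\[
\E\max_i V\cdot c_i\ge(\rho-2q)\,\E|V| .
\]
Moreover $\E|V|/\sqrt m\to1$, because
\[
\E\Big(\frac{|V|}{\sqrt m}-1\Big)^2\le\E\Big(\frac{|V|^2}{m}-1\Big)^2
=\frac2{m^2}\sum_{i,j}(\E V_iV_j)^2\to0 .
\]
Let $Q(V)=\rho\sqrt m\,c_i$, where $i$ is the first index maximizing $V\cdot c_i$. The left side of \eqref{eq:code} is then at least
\[
2\rho m(\rho-o(1))-\rho^2m=m\big(\gamma(r)-\delta-o(1)\big).
\]
This proves \eqref{eq:code} for large $m$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:ach}}

\subsubsection*{Step 1 (a step spectrum)}
Let $L$ be a positive integer and $\tau=L/f_s$. For $k\in\mathbb Z$, let
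\[
u_k(t)=\frac1{\sqrt\tau}\Big(\cos\frac{2\pi kt}{\tau}+\sin\frac{2\pi kt}{\tau}\Big)\mathbf 1_{\{|t|\le\tau/2\}} .
\]
These are the Hartley functions. They are real and orthonormal. With $\sinc x=\sin(\pi x)/(\pi x)$, the real and imaginary parts of $\hat u_k$ are, up to sign, $\frac{\sqrt\tau}{2}[\sinc(\tau f-k)\pm\sinc(\tau f+k)]$. Hence
\[
|\hat u_k(f)|^2=\frac\tau2\big[\sinc^2(\tau f-k)+\sinc^2(\tau f+k)\big].
\]
By \eqref{eq:cov} and the evenness of $s$,
\[
v_k\triangleq\var\langle Z,u_k\rangle=\int s\Big(\frac{k+x}{\tau}\Big)\sinc^2x\,dx>0 .
\]

Define $s_\tau(f)=v_k$ on the cell $\{f:-\frac12\le\tau f-k<\frac12\}$. For $f$ in this cell, put $y=\tau f-k$ and substitute $x=y+h$. Since $\int\sinc^2=1$,
\[
s_\tau(f)-s(f)=\int\big[s(f+h/\tau)-s(f)\big]\sinc^2(y+h)\,dh .
\]
We have $\sinc^2(y+h)\le2/(1+h^2)$ whenever $|y|\le\frac12$. Therefore
\[
\|s_\tau-s\|_1\le\int\frac{2\,\|s(\cdot+h/\tau)-s\|_1}{1+h^2}\,dh .
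\]
The right side tends to $0$ as $\tau\to\infty$, by continuity of translation in $\mathrm L_1$ and dominated convergence. Fix $L$ so that $\|s_\tau-s\|_1\le\eta/2$.

\subsubsection*{Step 2 (the sampler)}
The $v_k$ are positive and summable, so we can choose distinct indices $k_1,\ldots,k_L$ of the $L$ largest. Let branch $l$ have the filter
\[
H_l(f)=W(f)\,\overline{\hat u_{k_l}(f)} .
\]
This filter is bounded, has a real impulse response, and does not depend on $R$. Its output at time $n\tau$ is
\[
Y_{l,n}=\langle Z,u_{l,n}\rangle,\qquad u_{l,n}\triangleq u_{k_l}(\cdot-n\tau).
\]
For each $l$, this is a stationary Gaussian sequence of variance $v_{k_l}$. Its covariances tend to zero by \eqref{eq:cov} and the Riemann--Lebesgue lemma.

The $L$ chosen cells have total measure $L/\tau=f_s$, so their union satisfies \eqref{eq:top} for $s_\tau$. The maximizing rate in Proposition~\ref{prop:water} is constant on each cell. Thus for every $R$ there are $r_1,\ldots,r_L\ge0$ with
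\begin{equation}\label{eq:step}
\sum_l r_l=\tau R,\qquad \frac1\tau\sum_l v_{k_l}\gamma(r_l)=G(s_\tau;f_s,R).
\end{equation}

\subsubsection*{Step 3 (the code)}
At horizon $T$, each branch supplies $m$ samples, indexed by $|n|<\lfloor T/\tau\rfloor/2$, where $T-2\tau<m\tau\le T$. The corresponding functions $u_{l,n}$ are orthonormal and supported in $I_T$.

Fix $\delta>0$. For all sufficiently large $T$, independently of $R$, Proposition~\ref{prop:code} applies to every branch. Quantize the samples of branch $l$ at rate $r_l$, and call the result $(\widehat Y_{l,n})_n$. This uses $\sum_l\lfloor mr_l\rfloor\le\lfloor TR\rfloor$ bits. The decoder outputs
\[
\widehat X=\sum_{l,n}\widehat Y_{l,n}\,u_{l,n}.
\]
Since $\widehat X$ is a function of $X_\epsilon$, we have $\E\langle X,\widehat X\rangle=\E\langle Z,\widehat X\rangle$. Hence, by \eqref{eq:code},
\begin{align*}
\E\|X-\widehat X\|^2
&=T\sigma_X^2-\sum_{l,n}\E\big[2Y_{l,n}\widehat Y_{l,n}-\widehat Y_{l,n}^2\big]\\
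&\le T\sigma_X^2-m\sum_l v_{k_l}\big(\gamma(r_l)-2\delta\big).
\end{align*}
Divide by $T$ and use \eqref{eq:step}, together with $\frac1\tau\sum_l v_{k_l}\le\|s_\tau\|_1$. Then apply \eqref{eq:lip}:
\begin{align*}
D_T(S,R)&\le\sigma_X^2-G(s_\tau;f_s,R)+2(\delta+\tau/T)\|s_\tau\|_1\\
&\le D^\star(f_s,R)+\eta/2+2(\delta+\tau/T)\|s_\tau\|_1 .
\end{align*}
Choosing $\delta$ small and then $T_0$ large makes the last term at most $\eta/2$ for all $T\ge T_0$. Neither choice depends on $R$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:conv}}

\subsubsection*{Part (i)}
By joint Gaussianity, $\widetilde X(t)\triangleq\E[X(t)|Y_T]$ is a linear combination of the $N_T$ samples, with coefficients continuous in $t$. So $\widetilde X$ is a Gaussian vector in a fixed subspace of $\mathrm L_2(I_T)$ of dimension at most $N_T$. Diagonalizing its covariance matrix gives
\[
\widetilde X=\sum_{j=1}^m\xi_ju_j,\qquad m\le N_T,
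\]
where the $u_j$ are real and orthonormal in $\mathrm L_2(I_T)$, and the $\xi_j\sim\mathcal N(0,v_j)$ are independent with $v_j>0$. Extend the $u_j$ by zero outside $I_T$, and put $w_j=|\hat u_j|^2/T$.

Since $Y_T$ is a function of $X_\epsilon$, we have $\xi_j=\E[\langle X,u_j\rangle|Y_T]=\E[\langle Z,u_j\rangle|Y_T]$. Conditional expectation does not increase variance, so \eqref{eq:cov} gives
\begin{equation}\label{eq:vj}
v_j\le T\int s\,w_j\,df .
\end{equation}
Plancherel's identity gives $\int w_j=1/T$. Bessel's inequality, applied to the function $e^{-2\pi ift}$ on $I_T$, whose squared norm is $T$, gives
\[
w(f)\triangleq\sum_j w_j(f)\le1\qquad\text{for every } f .
\]

Now fix an encoder, with output $M$. The best decoder is $\E[X|M]=\E[\widetilde X|M]=\sum_j\E[\xi_j|M]u_j$. By Proposition~\ref{prop:bits}, there are $r_j\ge0$ with $\sum_jr_j\le TR$ such that every decoder satisfies
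\begin{equation}\label{eq:dec}
\frac1T\E\|X-\widehat X\|^2\ge\sigma_X^2-\frac1T\sum_jv_j\gamma(r_j).
\end{equation}
Define $r(f)=\sum_jw_j(f)r_j/w(f)$, with $r(f)=0$ where $w(f)=0$. Then
\[
\int w=\frac mT\le f_s,\qquad\int w\,r=\frac1T\sum_jr_j\le R,
\]
so $(w,r)$ is an allocation for $(f_s,R)$. By \eqref{eq:vj}, the concavity of $\gamma$, and \eqref{eq:var},
\begin{align*}
\frac1T\sum_jv_j\gamma(r_j)&\le\int s\sum_jw_j\gamma(r_j)\,df\\
&\le\int s\,w\,\gamma(r)\,df\le G(s;f_s,R).
\end{align*}
Together with \eqref{eq:dec}, this proves (i).

\subsubsection*{Part (ii)}
Let $c>1$. For all large $T$ we have $N_T\le Tcf_s$, so (i) and \eqref{eq:scale} give
\[
D_T(S,R)\ge\sigma_X^2-c\,G(s;f_s,R).
\]
Let $T\to\infty$ and then $c\downarrow1$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{Landau}
H.~J. Landau, ``Necessary density conditions for sampling and interpolation of certain entire functions,'' \emph{Acta Math.}, vol.~117, pp.~37--52, 1967.

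\bibitem{Kolmogorov}
A.~N. Kolmogorov, ``On the Shannon theory of information transmission in the case of continuous signals,'' \emph{IRE Trans. Inf. Theory}, vol.~2, no.~4, pp.~102--108, 1956.

\bibitem{DT}
R.~Dobrushin and B.~Tsybakov, ``Information transmission with additional noise,'' \emph{IRE Trans. Inf. Theory}, vol.~8, no.~5, pp.~293--304, 1962.

\bibitem{KEG}
A.~Kipnis, Y.~C. Eldar, and A.~J. Goldsmith, ``Fundamental distortion limits of analog-to-digital compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~9, 2018. References to its contents are to the preprint arXiv:1601.06421.

\bibitem{Magazine}
A.~Kipnis, Y.~C. Eldar, and A.~J. Goldsmith, ``Analog-to-digital compression: A new paradigm for converting signals to bits,'' \emph{IEEE Signal Process. Mag.}, May 2018; arXiv:1801.06718.

\bibitem{Chapter}
A.~Kipnis, Y.~C. Eldar, and A.~J. Goldsmith, ``An information-theoretic approach to analog-to-digital compression,'' in \emph{Information-Theoretic Methods in Data Science}. Cambridge Univ. Press, 2021.

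\bibitem{KGEW}
A.~Kipnis, A.~J. Goldsmith, Y.~C. Eldar, and T.~Weissman, ``Distortion rate function of sub-Nyquist sampled Gaussian sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~1, pp.~401--429, 2016.

\bibitem{CGE}
Y.~Chen, A.~J. Goldsmith, and Y.~C. Eldar, ``Channel capacity under sub-Nyquist nonuniform sampling,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~8, 2014; arXiv:1204.6049.

\bibitem{WZ}
J.~Wolf and J.~Ziv, ``Transmission of noisy information to a noisy receiver with minimum distortion,'' \emph{IEEE Trans. Inf. Theory}, vol.~16, no.~4, pp.~406--411, 1970.

\bibitem{Wiener}
A.~Kipnis, A.~J. Goldsmith, and Y.~C. Eldar, ``The distortion-rate function of sampled Wiener processes,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~1, 2019; arXiv:1608.04679.

\bibitem{Berezin}
F.~A. Berezin, ``Convex functions of operators,'' \emph{Mat. Sb. (N.S.)}, vol.~88(130), pp.~268--276, 1972.

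\bibitem{LiYau}
P.~Li and S.-T. Yau, ``On the Schr\"odinger equation and the eigenvalue problem,'' \emph{Comm. Math. Phys.}, vol.~88, pp.~309--318, 1983.

\bibitem{HS}
J.~J.~Y. Huang and P.~M. Schultheiss, ``Block quantization of correlated Gaussian random variables,'' \emph{IEEE Trans. Commun. Syst.}, vol.~11, no.~3, pp.~289--296, 1963.

\bibitem{Pearl}
J.~Pearl, ``On coding and filtering stationary signals by discrete Fourier transforms,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~2, pp.~229--232, 1973.

\bibitem{Wyner}
A.~D. Wyner, ``Random packings and coverings of the unit $n$-sphere,'' \emph{Bell Syst. Tech. J.}, vol.~46, pp.~2111--2118, 1967.

\bibitem{Sakrison}
D.~J. Sakrison, ``A geometric treatment of the source encoding of a Gaussian random variable,'' \emph{IEEE Trans. Inf. Theory}, vol.~14, no.~3, pp.~481--486, 1968.

\bibitem{Lapidoth}
A.~Lapidoth, ``On the role of mismatch in rate distortion theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~1, pp.~38--47, 1997.

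\bibitem{CT}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\end{thebibliography}
\end{document}
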